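# The Sharp List-Size Threshold of Warm-Started K-Best Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-best synchronization [16] repeatedly propagates candidate poses and keeps only the best few. We determine how many outliers any procedure of this kind can tolerate, in the following setting. The observation graph is a random tree of fixed mean degree $d>1$, which includes the local limit of a sparse random graph. Each scan has one of $q\to\infty$ poses modulo a known symmetry group. A measurement is exact with probability $p$ and uniform otherwise, and lists have size $K=q^{\kappa+o(1)}$ with $0<\kappa\le1$. The threshold for information from a warm start to survive arbitrarily many iterations is

$$dp=1+(\tau^\star(\kappa)+o(1))\frac{\log d}{\log q},$$

with an explicit constant $\tau^\star(\kappa)$. For $\kappa\le 1/2$ this reads $dp=1+(2+o(1))\log d/\log K$. For unrestricted lists, $\tau^\star(1)\approx2.54$ is given by a Bessel integral. This case yields the sharp second-order term, at fixed degree and large $q$, of the reconstruction threshold of the ferromagnetic Potts model. We do not treat a cold start from a single root.

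## A. Proofs for the Threshold of K-Best Propagation

This section sets up the model and proves the threshold. Section B evaluates the constant, and Section C discusses earlier work.

### A.1. Randomized Recovery Conditions

We first describe the noise model. Let $\mathcal G$ be a finite group, which idealizes a discretized space of transformations, and let $H\le\mathcal G$ be a known symmetry group. A *pose* is a coset $Hg$, and $q=|\mathcal G|/|H|$. Scans carry independent uniform elements $g_v$, with poses $\sigma_v=Hg_v$. Independently, each edge $(v,u)$ is

- an *inlier* with probability $p$, in which case $Y_{vu}=g_v^{-1}hg_u$ with $h$ uniform in $H$;
- an *outlier* otherwise, in which case $Y_{vu}$ is uniform in $\mathcal G$.

The graph is a Galton–Watson tree whose offspring number $N$ has mean $d>1$ and finite exponential moments of all orders. This covers Poisson and regular trees. We cut the tree at depth $t$ and measure *height* upward from that level, so the root has height $t$.

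An equivalent description runs from the root down. The $Y_{vu}$ are independent and uniform. A child has pose $\sigma_u=\sigma_vY_{vu}$ across an inlier, and a fresh uniform pose across an outlier.

A *propagation rule* assigns a message $M_v$ to every vertex. At height $0$, the message is a randomized function of $\sigma_v$, which we call the warm start. At positive height, it is a randomized function of the pairs $(Y_{vu},M_u)$ over the children $u$. The functions may depend on the height. The *belief* carried by the message is

$$R_v(c)=q\Pr[\sigma_v=c\mid M_v].$$

A rule is a **$K$-list rule** if, at every positive height, $R_v$ is constant outside a set of at most $K$ poses. This set may depend on $M_v$.

The definition includes every scheme that keeps $K$ scored poses, transports them along edges, and merges and prunes them in a way that commutes with renaming poses. Voting followed by $K$-sparse truncation with random tie-breaking is one example. For $K=q$ there is no restriction.

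We write $\langle F\rangle=q^{-1}\sum_cF(c)$ and measure the surviving information by

$$\Delta_t=\tfrac12\,\mathbb E\langle|R_{\rm root}-1|\rangle .$$

This is the expected total variation distance between the root's posterior and the uniform law.

To define the constant, put $b=1-\kappa$ and $\Gamma(x)=x\mathbf 1\{x>b\}$. Consider the following equation for a law on $[0,1]$:

$$V\overset{\rm law}{=}\Gamma\big(\min\{1,V_1+V_2\}-E\big).\tag{1}$$

Here $V_1,V_2$ are copies of $V$, the variable $E$ is exponential with rate $\tau$, and all three are independent. Set

$$\tau^\star(\kappa)=\inf\{\tau>0:\ (1)\text{ has a solution other than }V=0\}.$$

Section B shows that $0<\tau^\star(\kappa)<\infty$.

The idea of the proof is to follow the evidence $\log R_v(\sigma_v)/\log q$ for the true pose. When $dp$ is close to $1$, the inliers form long paths with rare branchings. Evidence decays linearly along a path, adds up at a branching, and never exceeds $1$. Once it falls below $b$, the true pose no longer fits in a list of size $K$. This gives (1).

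Above $\tau^\star$ we construct a rule that imitates (1). Below $\tau^\star$ we use two stages. In the depletion stage, every rule loses almost all of its evidence. In the final stage, the remainder contracts to zero.

We need some notation. Put $\varepsilon=dp-1$, which is positive and tends to $0$ in the lemmas below. Constants $C,c>0$ may depend on the offspring law, $\kappa$ and $\tau$, but not on $q$ or the rule.

A vertex is *live* if a downward path of inliers joins it to height $0$. Let $\rho_h$ be the probability of this at height $h$, and let $\rho=\lim_h\rho_h$. The *skeleton* consists of the live vertices joined to the root by inliers.

**Lemma A.1. (Skeleton)** *We have $\rho=\Theta(\varepsilon)$. In the limit of large height, the number $\xi$ of skeleton children of a skeleton vertex satisfies*

$$\beta:=\Pr[\xi\ge2]=\varepsilon+O(\varepsilon^2),\qquad \Pr[\xi\ge3]=O(\varepsilon^2).$$

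*Moreover, the belief $R$ obtained from any part of the data below a vertex of height $h$ satisfies $\mathbb E\langle|R-1|\rangle\le2\rho_h$.*

*Proof.* The survival probability $\rho$ is the positive solution of $\rho=1-\mathbb E(1-p\rho)^N$, and it tends to $0$ with $\varepsilon$. Expanding to second order gives $\rho=\Theta(\varepsilon)$.

The variable $\xi$ is $\mathrm{Bin}(N,p\rho)$ conditioned to be positive. Hence $\mathbb E\xi=1+\varepsilon$ and $\mathbb E[\xi;\xi\ge3]=O(\varepsilon^2)$, which gives the displayed estimates.

Given that a vertex is not live, its pose is uniform and independent of the data below it. This gives the last claim. □

**Lemma A.2. (Limit equation)**

1. *Let $V^{(k)}$ be the $k$-th iterate of (1), started from $V^{(0)}=1$. If $0<\tau<\tau^\star(\kappa)$, then $\mathbb EV^{(k)}\to0$.*
2. *Apart from its atom at $0$, a nonzero solution has a density $f$ that is continuous and positive on $[b,1]$. On this interval,*

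$$f(x)=\tau\big(\Pr[V_1+V_2>x]-\Pr[V>x]\big).\tag{2}$$

*Proof.* The map in (1) is monotone, so the iterates decrease stochastically. Since $E$ has a density, their limit solves (1). This proves the first claim.

For the second, let $X=\min\{1,V_1+V_2\}$, whose only possible atoms are $0$ and $1$. For $b<x<1$,

$$f(x)=\tau\,\mathbb E[e^{-\tau(X-x)};X>x]=\tau\Pr[X>x\ge X-E].\tag{3}$$

This gives (2), continuity up to the endpoints, and $f\ge\tau e^{-\tau}\Pr[X=1]$. The essential supremum $\bar v>0$ of $V$ satisfies $\bar v\ge\min\{1,2\bar v\}$. Thus $\bar v=1$, and so $\Pr[X=1]>0$. □

**Propagation above the threshold.** We use integer scores in $\{0,\dots,A\}$. At height $0$, each vertex is independently *anchored* with probability $\eta$. An anchored vertex gives score $A$ to its true pose, and all other initial scores are $0$. At positive height, compute

$$\bar s_v(c)=\min\Big\{A,\ \sum_{u}s_u(cY_{vu})-1\Big\},\tag{4}$$

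and replace values at most $bA$ by $0$. The message $s_v$ keeps the $K$ largest positive scores, with ties broken at random. This is a $K$-list rule.

**Lemma A.3. (Survival)** *Let $\tau>\tau^\star(\kappa)$ and $dp\ge1+\tau\log d/\log q$. For large $q$, a suitable $A$, and $\eta\ge C/\log q$, rule (4) satisfies*

$$\Pr[s_{\rm root}(\sigma_{\rm root})>0]\ge \frac c{\log q}\quad\text{and}\quad \Delta_t\ge \frac c{\log q}\qquad\text{for all }t.$$

*Proof.* Choose $\tau'<\tau$ at which (1) has a nonzero solution $V$, and choose $0<\delta<1$ with $(1-\delta)\tau>\tau'$. Put $A=\lfloor(1-\delta)\log q/\log d\rfloor$. Fix $B>d$ so close to $d$ that $B^A\le q^{1-\delta/2}$.

We first count wrong poses. For $v$ of height $h$, let

$$y_h=\max_{a\ne c}\mathbb E\big[B^{\bar s_v(c)}-1\mid\sigma_v=a\big],\qquad y_0=0.$$

Given $\sigma_v=a\neq c$, the children are independent, and each has pose $cY_{vu}$ with probability at most $1/q$. Also $B^{(s-1)_+}-1\le(B^s-1)/B$ for integers $s\ge 0$. With $z=y_h+B^A/q$, it follows that

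$$y_{h+1}\le\frac{\mathbb E(1+z)^N-1}{B}=\frac{dz+O(z^2)}{B}.$$

Since $d<B$, induction gives $y_h\le CB^A/q$ for all $h$.

A positive score is an integer exceeding $bA$. So the expected number of wrong poses with positive score is at most $CB^{\kappa A}\le Cq^{\kappa(1-\delta/2)}$. By Markov's inequality, truncation to $K$ entries changes a given message with probability at most $q^{-c}$.

We now follow the true pose. Put $p_0=(1+\tau\log d/\log q)/d$. Scores are monotone in their inputs, so for a lower bound we may retain each inlier with probability $p_0/p$ and ignore all other edges. Let $\rho$ and $\beta$ refer to $p_0$, and take $\eta\ge\rho$. Writing $T(x)=\Pr[V>x]$, we claim that at every height

$$\Pr[s_v(\sigma_v)\ge j]\ge\rho\,T\big((j-1)/A\big),\qquad1\le j\le A.\tag{5}$$

In other words, the true score dominates a variable that is marked with probability $\rho$, equals $\lceil AV\rceil$ if marked, and equals $0$ otherwise.

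The claim holds at height $0$. Suppose it holds for the children of $v$. It suffices to treat $x=j/A>b$, because positive scores exceed $bA$ and $T$ is constant on $[0,b]$.

Exactly one retained child is marked with probability $\rho(1-\beta)$, and at least two are marked with probability $\rho\beta$. By (4) and (2),

$$\frac{\Pr[\bar s_v(\sigma_v)\ge j]}{\rho}\ge(1-\beta)T(x)+\beta\Pr[V_1+V_2>x]=T(x)+\frac{\beta f(x)}{\tau'}.$$

On the other hand, $T(x-1/A)\le T(x)+(f(x)+o(1))/A$ uniformly in $x$. We have $\beta A\to(1-\delta)\tau>\tau'$, and $f$ is bounded below. Hence (5) holds for $\bar s_v$ with a margin of $c\rho/A$. This margin absorbs the truncation error $q^{-c}$ and completes the induction.

Taking $j=1$ in (5) gives the first bound. An independent uniform pose has positive score with probability $O(q^{-\delta/2})$, which gives the bound on $\Delta_t$. □

**Depletion stage.** We next show that no $K$-list rule does better than (1). Write $\log_+x=\max\{0,\log x\}$ and

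$$W_v=\frac{\log_+R_v(\sigma_v)}{\log q}\in[0,1].$$

**Lemma A.4. (Depletion of evidence)** *Suppose $\varepsilon\log q/\log d\to\tau\in(0,\tau^\star(\kappa))$. Then, uniformly over $K$-list rules,*

$$\lim_{q\to\infty}\ \limsup_{t\to\infty}\ \mathbb E[W_{\rm root}\mid\text{the root is live}]=0.$$

*Proof.* Let $m=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$. Take $t$ so large that $\rho_h=(1+o(1))\rho$ throughout the top $m+2$ levels.

*Step 1: three likely events.* Let $Q_v^\ell$ be the belief about $\sigma_v$ given the first $\ell$ levels of its subtree, their measurements, and all messages $\ell$ levels below $v$. For given $v$ and $\ell$, each of the following fails with probability at most $\varepsilon^{10}$:

- (a) $R_v(\sigma_v)\le\varepsilon^{-10}Q_v^\ell(\sigma_v)$;
- (b) $R_v(\sigma_v)\le\varepsilon^{-10}\prod_u\big(1-p+pR_u(\sigma_vY_{vu})\big)$, with the product over the children;
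- (c) if $\kappa<1$, then $R_v(\sigma_v)\notin(2,\varepsilon^{10}q/K)$.

For (a), the message $M_v$ is a randomized function of the data defining $Q_v^\ell$. Therefore $\mathbb E[R_v(\sigma_v)/Q_v^\ell(\sigma_v)]\le\mathbb E\langle R_v\rangle=1$, and Markov's inequality applies.

For (b), the product is the density of the children's data given $\sigma_v$, relative to the product of their marginal laws. Under that reference law, $M_v$ is independent of $\sigma_v$. So the ratio of $R_v(\sigma_v)$ to the product again has mean $1$.

For (c), we have $K\le q/2$ for large $q$, so $R_v\le2$ outside the list. Poses in the list with $R_v<\varepsilon^{10}q/K$ have total posterior mass at most $\varepsilon^{10}$.

These events are independent of whether $v$ is joined to the root by inliers. The expected number of vertices so joined within depth $m$ is $O(\varepsilon^{-3})$, and there are $O(\varepsilon^{-2})$ relevant values of $\ell$. Thus, given that the root is live, (a)–(c) hold throughout the top $m$ levels of the skeleton with probability $1-o(1)$.

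*Step 2: a path without branching.* Condition on the skeleton. Suppose it runs from $v$ down to $u$ in $\ell$ steps without branching. For a vertex $w$ in between, or in a side subtree, let $Q_w$ be the belief obtained from its subtree down to the level of $u$. In particular $Q_u=R_u$ and $Q_v=Q_v^\ell$.

If $w$ is on the path and $w'$ is its skeleton child, Bayes' rule gives

$$Q_w(c)=\frac{\big(1-p+pQ_{w'}(cY_{ww'})\big)\,U_w(c)}{Z_w},\qquad U_w(c)=\prod_{i}\big(1-p+pQ_i(cY_{wi})\big).$$

The product runs over the $N'$ other children of $w$, and $Z_w$ makes $\langle Q_w\rangle=1$. The conditional law of $N'$ has uniformly bounded exponential moments.

Each of these other children is conditioned not to be both live and joined to $w$ by an inlier. Its data and $Y_{wi}$ are therefore independent of $\sigma_w$ and of the data of its siblings. Also, $Y_{wi}$ is uniform and independent of the data below $i$.

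So for fixed $c$, the factors of $U_w(c)$ are independent and have mean $1$. By Lemma A.1, each has mean absolute deviation $O(\varepsilon)$. Telescoping the product gives

$$\mathbb E\big[|U_w(c)-1|\mid N'\big]\le CN'\varepsilon,\qquad \mathbb E\big[|Z_w-1|\mid N'\big]\le CN'\varepsilon.$$

Since $Z_w\ge(1-p)^{N'}$, we get $\mathbb E\log_+(U_w(\sigma_w)/Z_w)\le C\varepsilon$. Induction along the path gives

$$Q_v(\sigma_v)\le\big(1+p^\ell R_u(\sigma_u)\big)\prod_w\max\{1,U_w(\sigma_w)/Z_w\}.$$

For $\ell\le m$, the logarithm of the last product has mean $O(\log(1/\varepsilon))=o(\log q)$. Together with (a), this yields

$$W_v\le\Big(W_u-\frac{\ell\log(1/p)}{\log q}\Big)_++o_P(1),\tag{6}$$

where $o_P(1)$ tends to $0$ in probability, uniformly over rules.

*Step 3: a branching.* Suppose $u$ has exactly two skeleton children $u_1,u_2$. As in Step 2, the product of the other factors in (b) has conditional mean $1$. Hence

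$$W_u\le\min\{1,W_{u_1}+W_{u_2}\}+o_P(1).\tag{7}$$

*Step 4: the limit.* Fix $k$ and follow the skeleton through $k$ generations of branchings. By Lemma A.1, with probability $1-o(1)$ these branchings are all binary and lie within depth $m$. The lengths of the paths between them, multiplied by $\log(1/p)/\log q$, converge to independent exponentials of rate $\tau$.

Start from the bound $W\le1$ at the bottom, and apply (7) and (6) upward. This reproduces the iteration of (1) up to $o_P(1)$, with $x_+$ in place of $\Gamma(x)$. The two functions agree when $b=0$.

When $b>0$, event (c) shows that for each fixed $\zeta>0$, the inequality $W_v\le b-\zeta$ forces $W_v=o(1)$. The limiting argument of $\Gamma$ has no atom at $b$, so we may insert $\Gamma$ at each of the finitely many steps.

The quantity in the lemma is therefore at most $\mathbb EV^{(k)}$ for every $k$. Lemma A.2 finishes the proof. □

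**Final stage.** Small evidence does not yet imply $\Delta_t\to0$. For that we use a divergence of Rényi type whose order is slightly above $1$. For $0<\theta\le1$, put $\alpha=1+\theta$ and

$$\varphi(r)=r^\alpha-1-\alpha(r-1)\ge0.$$

For an observation of a uniform pose $\sigma$, with belief $R$, define

$$D=\mathbb E\langle\varphi(R)\rangle=\mathbb E[R(\sigma)^\theta]-1,\qquad x=\mathbb E\langle|R-1|\rangle.$$

Call the observation *homogeneous* if the law of $R(c)$ does not depend on $c$.

**Lemma A.5. (Near additivity)** *Take two homogeneous observations that are independent given $\sigma$, and suppose $R_2\ge1-p$. Their joint observation satisfies*

$$D_{12}\le D_1+D_2+CD_1D_2+C\theta(D_1+D_2)(x_1+x_2),$$

*where $C$ does not depend on $\theta$.*

*Proof.* Expectations in this proof are under the product of the two marginal laws. Put $Z=\langle R_1R_2\rangle\ge1-p$ and $\psi=\langle\varphi(R_1R_2)\rangle$. The joint observation has density $Z$ and belief $R_1R_2/Z$. Expanding $\varphi$ gives

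$$Z^\alpha\langle\varphi(R_1R_2/Z)\rangle=\psi-\varphi(Z)\le\psi.$$

Consequently,

$$D_{12}\le\mathbb E[Z^{-\theta}\psi]\le\mathbb E\psi+C\theta\,\mathbb E[\psi\,(1-Z)_+].\tag{8}$$

By independence and homogeneity, $\mathbb E\psi=D_1+D_2+D_1D_2$.

For the last term in (8), we use the following inequality for $r,s\ge0$:

$$\varphi(rs)\le C\varphi(r)\big(1+s^\alpha\mathbf 1_{s>2}\big)+C\varphi(s)\big(1+r^\alpha\mathbf 1_{r>2}\big).\tag{9}$$

To verify it, note that uniformly in $\theta$ we have $\varphi(r)\asymp\theta(r-1)^2$ on $[0,4]$, and $\varphi(2r)\asymp\varphi(r)\asymp r^\alpha-r$ on $[2,\infty)$. Up to symmetry there are three cases.

- Case 1: $r,s\le2$. Use $|rs-1|\le2|r-1|+|s-1|$.
- Case 2: $r>2\ge s$. By convexity, $\varphi(rs)\le\max\{\varphi(0),\varphi(2r)\}\le C\varphi(r)$.
- Case 3: $r,s>2$. Here $\varphi(rs)\le(rs)^\alpha-rs=s^\alpha(r^\alpha-r)+r(s^\alpha-s)$.

Homogeneity gives $\mathbb E[|Z-1|\mid R_1]\le x_2$, so

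$$\mathbb E\big[\langle\varphi(R_1)\rangle(1-Z)_+\big]\le D_1x_2.$$

For $s>2$ we have $s^\alpha\le\varphi(s)+3(s-1)$, so

$$\mathbb E\big\langle\varphi(R_1)R_2^\alpha\mathbf 1_{R_2>2}\big\rangle\le D_1(D_2+3x_2).$$

Both bounds also hold with the indices exchanged. Substituting them into (9) and (8), and using $(1-Z)_+\le1$, proves the lemma. □

**Lemma A.6. (Contraction)** *Let $\theta=2\varepsilon/\log(1/p)$, and let $D_h$ be the divergence of the message at height $h$. There is $c_0>0$ such that the following holds for small $\varepsilon$ and every rule. If $\rho_h\le2\rho$ and $D_h\le c_0\varepsilon$, then $D_{h+1}\le e^{-\varepsilon/2}D_h$.*

*Proof.* One child supplies the belief $1-p+pR_u(cY_{vu})$. We have $\varphi(1-p+pr)\le p^\alpha\varphi(r)$. Indeed, both sides and their first derivatives vanish at $r=1$, and their second derivatives compare by

$$p^2(1-p+pr)^{\theta-1}\le p^\alpha r^{\theta-1}.$$

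Thus one child has divergence at most $D':=p^\alpha D_h$.

Condition on $N$ and add the children one at a time. Every partial observation is homogeneous, because its law is unchanged when all the $Y_{vu}$ are multiplied on the left by one group element. The argument of Lemma A.1 shows that it has $x\le C\min\{1,N\varepsilon\}$. By Lemma A.5, all $N$ children together have divergence at most

$$ND'\big(1+CD'+C\theta\min\{1,N\varepsilon\}\big)^N.$$

Compressing this observation into $M_v$ cannot increase the divergence, since $\varphi$ is convex. Now average over $N$, using its exponential moments, and note that $dp^\alpha=(1+\varepsilon)e^{-2\varepsilon}\le e^{-\varepsilon}$. We obtain

$$D_{h+1}\le e^{-\varepsilon}\big(1+CD_h+C\varepsilon^2\big)D_h.$$

A sufficiently small $c_0$ gives the claim. □

We can now combine the lemmas into the main result.

**Theorem A.1.** *Consider the tree model above, with a fixed offspring law. Fix $\kappa\in(0,1]$ and $\delta>0$, and let $K=q^{\kappa+o(1)}\le q$. The following hold for all sufficiently large $q$ and all pairs $H\le\mathcal G$ of index $q$.*

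1. *If $dp\le1+(\tau^\star(\kappa)-\delta)\dfrac{\log d}{\log q}$, then every $K$-list rule, with every warm start, has $\Delta_t\to0$ as $t\to\infty$.*
2. *If $dp\ge1+(\tau^\star(\kappa)+\delta)\dfrac{\log d}{\log q}$, then rule (4), with a suitable cap $A$ and anchor probability at least $C/\log q$, has $\inf_t\Delta_t\ge c/\log q$.*

*Proof.* Part 2 is Lemma A.3.

For part 1, if $dp\le1$ then $\Delta_t\le\rho_t\to0$. So if part 1 failed, it would fail along a sequence $q\to\infty$ with $\varepsilon>0$ and $\varepsilon\log q/\log d\to\tau\in[0,\tau^\star(\kappa))$. With $\theta$ as in Lemma A.6, we have $q^\theta\to e^{2\tau}$.

Given that the root is not live, $R_{\rm root}(\sigma_{\rm root})$ has mean $1$, so its $\theta$-th power has mean at most $1$. By convexity of $w\mapsto q^{\theta w}$,

$$D_t\le\rho_t\,(q^\theta-1)\,\mathbb E[W_{\rm root}\mid\text{the root is live}].$$

For large $t$ the right side is $o(\varepsilon)$. This follows from Lemma A.4 if $\tau>0$, and from $q^\theta\to1$ if $\tau=0$.

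Lemma A.6 then applies at all later heights, so $D_t\to0$ for each sufficiently large $q$ in the sequence. Since $\varphi(r)\ge c\theta\min\{(r-1)^2,|r-1|\}$, also $\Delta_t\to0$. This is a contradiction. □

### A.2. Sparse Random Graphs and the Potts Model

We give two consequences, one for synchronization on graphs and one for reconstruction on trees.

**Sparse random graphs.** Place the noise model on $G(n,d/n)$ and run a rule in non-backtracking form. The message from $u$ to $v$ uses the messages that $u$ received from its other neighbors, and the final output at a vertex uses all incoming messages.

For fixed $t$, the radius-$t$ neighborhood of a vertex converges to the Poisson tree as $n\to\infty$. Theorem A.1 therefore describes $t$ iterations on the graph, with $n\to\infty$ taken before $t\to\infty$. The case $K=q$ also limits all estimators, whether local or not.

**Corollary A.1.** *Fix $d>1$ and $\delta>0$. Let $q$ be fixed and sufficiently large, and let $dp\le1+(\tau^\star(1)-\delta)\log d/\log q$. For two fixed distinct scans $i,j$ in $G(n,d/n)$, the law of $\sigma_i$ given all measurements and $g_j$ tends to the uniform law in expected total variation as $n\to\infty$.*

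*Proof.* Fix $t$, and reveal $g_v$ for every $v$ at distance at least $t$ from $i$. With high probability this includes $g_j$. The posterior of $\sigma_i$ then depends only on the radius-$t$ neighborhood and the poses on its boundary.

Its expected distance from uniform converges to $\Delta_t$ for the rule that starts from the true poses and keeps all data. Revealing information cannot decrease this expected distance. Letting $t\to\infty$ and applying Theorem A.1 finishes the proof. □

**The Potts model.** In the Potts broadcast process, each child copies its parent's color with probability $p$ and otherwise draws a uniform color among $q$. Reconstruction is possible if the colors at depth $t$ retain information about the root as $t\to\infty$.

**Corollary A.2.** *Fix a $d$-ary tree with $d\ge2$, or a Poisson$(d)$ tree with $d>1$. As $q\to\infty$, the reconstruction threshold $p_c(q)$ satisfies*

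$$d\,p_c(q)=1+(\tau^\star(1)+o(1))\frac{\log d}{\log q}.$$

*Proof.* Transport all poses to the root's frame using the measurements. The transported poses form the Potts process and are independent of the measurements. The rule that starts from the true poses and keeps all data is therefore optimal Potts reconstruction. Apply Theorem A.1 with $K=q$. □

## B. Evaluation of the Threshold Constant

Equation (1) can be solved explicitly, because the density of a solution satisfies a quadratic convolution equation. For $w\in(0,1)$, put $a=2w-1$ and define, for $b<x<1$,

$$f_w(x)=e^{\tau ax}\sum_{k\ge0:\ (k+1)b<x}\frac{(-\tau)^k\big(\tau w(1-w)e^{-\tau ab}\big)^{k+1}}{k!\,(k+1)!}\big(x-(k+1)b\big)^{2k}.\tag{10}$$

The sum is finite when $\kappa<1$.

**Lemma B.1.** *Equation (1) has a nonzero solution if and only if some $w\in(0,1)$ satisfies $f_w\ge0$ on $(b,1)$ and $\int_b^1f_w=w$.*

*Proof.* Let $V$ be a nonzero solution and put $w=\Pr[V>0]$. We have $w<1$ because $E$ can exceed $1$. Extend the density $f$ by zero outside $(b,1)$.

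On $(b,1)$, the variable $X=\min\{1,V_1+V_2\}$ has density $2(1-w)f+f*f$. Differentiating (3), and evaluating (2) at $b$, gives

$$f'=\tau af-\tau f*f,\qquad f(b)=\tau w(1-w).\tag{11}$$

By Gronwall's inequality, (11) has at most one bounded solution. The function $g=e^{-\tau ax}f$ satisfies $g'=-\tau g*g$. The Catalan recursion then verifies (10) term by term, since $1/(k!(k+1)!)$ is the $k$-th Catalan number divided by $(2k)!$.

Conversely, suppose $f=f_w$ is nonnegative with integral $w$. Apply the right side of (1) to the law with density $f$ and an atom of mass $1-w$ at $0$. By (3), the resulting density $\tilde f$ satisfies

$$\tilde f'=\tau\tilde f-\tau\big(2(1-w)f+f*f\big),\qquad \tilde f(b)=\tau\Big(2w-w^2-\int_b^1\tilde f\Big).$$

The difference $r=\tilde f-f$ therefore satisfies $r'=\tau r$ and $r(b)=-\tau\int_b^1r$. These force $r=0$. □

**Proposition B.1.** *For $0<\kappa\le1/2$, we have $\tau^\star(\kappa)=2/\kappa$. For $\kappa=1$,*

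$$\tau^\star(1)=\inf\Big\{\tau>0:\ \int_{-1}^{a}e^{\tau y}J_0\big(\tau\sqrt{1-y^2}\big)\,dy=0\ \text{ for some }a\in(-1,1)\Big\},\tag{12}$$

*where $J_\nu$ is the Bessel function of the first kind. This number lies between $2.40$ and $3$. For $1/2<\kappa<1$, we have $\tau^\star(1)\le\tau^\star(\kappa)\le4$.*

*Proof.* If $\kappa\le1/2$, only the term $k=0$ occurs in (10), so

$$f_w(x)=\tau w(1-w)e^{\tau a(x-b)}.$$

The condition $\int_b^1 f_w=w$ becomes

$$\tau\kappa=\frac1a\log\frac{1+a}{1-a},$$

interpreted by continuity at $a=0$. The right side has minimum $2$, attained at $a=0$.

If $\kappa=1$, put $\gamma=\sqrt{1-a^2}$. The series (10) sums to

$$f_w(x)=e^{\tau ax}\,\frac{\gamma J_1(\gamma\tau x)}{2x}.$$

The mass condition is $\Phi(a)=0$, where

$$\Phi(a)=1+a-\int_0^\tau e^{as}\,\frac{\gamma J_1(\gamma s)}{s}\,ds.$$

The identities $(zJ_1(z))'=zJ_0(z)$ and $J_0'=-J_1$ give

$$\partial_a\Big[e^{as}\frac{\gamma J_1(\gamma s)}{s}\Big]=-\partial_s\big[e^{as}J_0(\gamma s)\big].$$

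Hence $\Phi'(a)=e^{a\tau}J_0(\gamma\tau)$. Since $\Phi(-1)=0$, the function $\Phi(a)$ is the integral in (12).

That integral is positive whenever $\tau$ is at most the first zero $2.404\ldots$ of $J_0$. On the other hand, the alternating series for $J_1$ gives

$$\int_0^3\frac{J_1(s)}s\,ds\ge\int_0^3\Big(\frac12-\frac{s^2}{16}+\frac{s^4}{384}-\frac{s^6}{18432}\Big)ds>1.$$

So $\Phi(0)=0$ for some $\tau<3$. Since $J_1>0$ on $(0,3]$, the condition $f_w\ge0$ holds automatically in this range. This proves (12) and the stated bounds.

Finally, decreasing $b$ increases every iterate of (1) started from $1$. Thus $\tau^\star$ is nonincreasing in $\kappa$, which gives the last claim. □

Numerical evaluation of (12) gives $\tau^\star(1)\approx2.54$, near $a=0.32$. This value is not used in any proof.

## C. Comparison with Earlier Work

Table 1 compares Theorem A.1 with earlier conditions on trees of fixed degree.

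| Result | Messages | Conclusion | Condition |
|---|---|---|---|
| Kesten–Stigum [9] | linear statistics | recovery | $dp^2>1$ |
| Mossel [12] | unrestricted | recovery | fixed $dp>1$, large $q$ |
| Mossel–Peres [13] | unrestricted | no recovery | $dqp^2\le(q-2)p+2$ |
| Theorem A.1, $0<\kappa\le\frac12$ | $K$-lists | sharp threshold | $dp=1+(2+o(1))\frac{\log d}{\log K}$ |
| Corollary A.2 | unrestricted | sharp threshold | $dp=1+(\tau^\star(1)+o(1))\frac{\log d}{\log q}$ |

Table 1: Conditions for information to survive on a tree.

Sun et al. [16] introduced propagation with $K$-sparse truncation for symmetric objects. Their guarantee concerns exact recovery from one root, with degree polynomial in $n$ and inlier rate above $0.75^{1/\mathrm{diam}}$. Theorem A.1 concerns the analogue of their final stage, at bounded degree and with the list size as a free parameter. It gives partial rather than exact recovery, and it assumes uniform outliers and a known symmetry group. In return, it locates the threshold sharply over all list rules, at an inlier rate close to $1/d$.

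For the Potts model, the results in [12, 13] show that $dp_c(q)\to1$. Gu and Polyanskiy [6] sharpened the impossibility bound through the optimal contraction of mutual information across one edge. Mézard and Montanari [11] computed thresholds numerically, and Sly [15] treated large degree. Mossel and Steel [14] studied an infinite alphabet, and Lee [10] recently proved robustness to boundary noise when $dp>1$ and $q$ grows. To our knowledge, neither the constant in Corollary A.2 nor the dependence on list size had been determined.

Whether limited memory moves the threshold was asked for two states by Evans et al. [5] and answered by Jain et al. [8]. In that setting, the number of message values needed is polynomial in the inverse distance to the threshold. Here the dependence is exponential: for $0<\kappa\le1/2$, the critical list size is $K=d^{(2+o(1))/(dp-1)}$.

Two ingredients come from earlier work. The use of agreement between separate subtrees to confirm a label goes back to Mossel [12]. Without its cap and cutoff, (4) is the Derrida–Retaux recursion [2, 4], and our count of wrong poses uses the generating-function method of [2]. Continuous-time versions of that recursion, related to (1) and (11), were studied by Hu et al. [7] and Chen et al. [1]. The data-processing inequality used in the final stage is standard [3].
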